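# Clock Offsets and Worst-Client Age of Information in Shared Edge Computing Servers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clients that offload periodic tasks to the same edge server need not agree on when each period starts. We ask what these clock offsets do to the client that fares worst. We consider $N$ clients with a common period and independent, identically distributed exponential processing times, whose unfinished frames are replaced by their successors. Under First In First Out (FIFO) service, the Peak Age of Information (PAoI) of each client has a geometric tail, and the sum of the $N$ tail ratios does not depend on the offsets. Hence no FIFO schedule gives its worst client a faster decay than synchronization does, and we characterize the schedules that tie. If the offsets are independent and uniform and the load is fixed above one, the average age of the worst FIFO client is $N^{(1+o(1))/\ln\ln N}$ periods with high probability. Under Generalized Processor Sharing (GPS), it remains bounded. Moreover, as $N\to\infty$, the PAoI decay rate of every GPS client is asymptotic to the synchronized rate, uniformly over all offsets and loads.

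## I. Introduction

Mobile Edge Computing (MEC) allows vehicles and extended reality headsets to hand their sensor frames to a nearby server. Each device acts on the latest result it has received, so the Age of Information (AoI) [1] is a natural measure of service quality. A good average over devices is not enough in these applications, since a single vehicle with stale data is already a hazard.

Chiariotti [2] modeled such a server under FIFO and GPS, and computed the age distributions for given generation times through a Markov chain. His numerical results for six clients show two competing effects. With evenly spaced clients and intermediate loads, FIFO has better high PAoI percentiles than GPS. However, moving one client off its slot can sharply raise a FIFO percentile, while GPS hardly reacts.

In this work, we let all the offsets vary. How good can they be for the worst client, how bad can they be, and what happens if nobody chooses them? We keep the model of [2], with a common period, exponential processing times, and frame replacement. Our contributions are the following:

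- We prove a conservation law for FIFO: the ratios at which the clients' PAoI tails decay have the same sum for all offsets. For each grouping of the clients into cyclically ordered batches, exactly one spacing is optimal for the worst client, and it ties with synchronization (Theorems 1 and 2).
- We bound the GPS tail ratio for all offsets. The resulting decay rate is within a factor $1+O(1/\sqrt{\ln N})$ of the best worst-client rate under FIFO, uniformly over offsets and loads (Theorems 3 and 4).
- We solve the case of independent uniform offsets at a fixed load above one. With high probability, the average AoI and each fixed PAoI percentile of the worst FIFO client are $N^{(1+o(1))/\ln\ln N}$ periods. This exceeds every power of $\ln N$, although it is smaller than every positive power of $N$ (Theorem 5).

Sec. II reviews earlier work, and Sec. III defines the model. Arbitrary and random offsets are analyzed in Secs. IV and V, respectively. Sec. VI discusses the design consequences, and Sec. VII concludes.

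## II. Related Work

Age violation probabilities for a single periodic source were studied in [3], [4], and exact age distributions for Poisson sources with individual buffers in [5]. For many periodic sources, Lin, Huang, and Hsu [6] bound the PAoI violation probability under generalized round robin, and Lin et al. [7] do so under randomized scheduling. Both works assume that sources with the same period generate their packets together. The clock drift studied in [8] is between a transmitter and its receiver, rather than between competing clients.

The closest work is [2], from which we take the model and the solution of the synchronized case. Its general formulas evaluate one offset vector at a time, with up to $N2^N$ states for GPS. It does not optimize over the offsets or study their effect as $N$ grows.

Outside the AoI literature, Floyd and Jacobson [9] showed that the phases of periodic traffic can bias losses at a gateway. Ballot theorems [10] have been applied to queues fed by periodic streams with random phases [11], [12] and to packet loss processes [13]. We use the same combinatorial tool. Our FIFO drop event also coincides with the event that a cell is empty in a circular hash table with linear probing [14]. The GPS analysis relies on classical correlation inequalities [15]–[18]. To our knowledge, the conservation law, the GPS bounds, and the growth law for the worst client are new.

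## III. System Model

There are $N\ge2$ clients. Client $n$ generates frames at times $\phi_n+i\tau$, $i\in\mathbb Z$, where $\phi_n\in[0,\tau)$ is its *offset*. Processing times at full server speed are independent and exponential with rate $\mu$. A frame is *delivered* if it is completed within $\tau$ of its generation. Otherwise it is *dropped* at that deadline, and its successor starts from scratch. A client is *active* if it has a frame in the system. We consider two policies:

- Under FIFO, the oldest frame receives the whole server, so a new frame always joins the end of the queue. Clients with the same offset form a *batch*, whose frames are put in a new uniformly random order in each period.
- Under GPS, each of the $X$ active clients is served at rate $\mu/X$.

We write $\lambda=\mu\tau$ and $c=\lambda/N$, so the load is $1/c$. Throughout, $K$ is a Poisson variable with mean $\lambda$. A period without completions erases the initial state, so each offset vector has a unique periodic steady state, to which all our metrics refer.

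The AoI of client $n$ is the time elapsed since the generation of its latest delivered frame, and $\bar\Delta_n$ is its time average. The PAoI $\Psi_n$ is the AoI just before a delivery. For integer $m\geq1$,

$$
\mathbb P(\Psi_n>(m+1)\tau)=\mathbb P(\text{the next $m$ frames of $n$ are dropped}\mid\text{a frame of $n$ is delivered}). \tag{1}
$$

We define the *tail ratio* and the *decay rate* of client $n$ as

$$
r_n=\lim_{m\to\infty}\mathbb P(\Psi_n>m\tau)^{1/m},\qquad \theta_n=-\ln r_n .
$$

The analysis will show that the limit exists.

Let $F_n$ be the number of consecutive drops of client $n$ immediately preceding a given frame. At time $x$ into the life of that frame, the AoI is at most $x+(F_n+1)\tau$. If the frame is dropped, the AoI is at least $(F_n+1)\tau$ throughout its life, and the next value of $F_n$ is $F_n+1$. If it is delivered, the next value is zero. Averaging gives

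$$
\tau\,\mathbb E[F_n]\le\bar\Delta_n\le\tau\left(\mathbb E[F_n]+\tfrac32\right). \tag{2}
$$

Our benchmark is the synchronized system, in which all offsets are equal. Under either policy, periods are then independent, and a uniformly random set of $\min(K,N)$ clients is served in each [2]. Every client therefore has tail ratio and decay rate

$$
r^*=\frac{\mathbb E[(N-K)^+]}{N},\qquad \theta^*=-\ln r^* .
$$

## IV. Analysis: Arbitrary Offsets

### A. FIFO Queuing

We drive the server by a Poisson process $\Pi$ of rate $\mu$, each point of which completes the frame at the head of the queue, if there is one. Number all frames in queue order, and let $d_l$ be the deadline of frame $l$. The sequence $d_l$ is nondecreasing, and $d_{l-N}=d_l-\tau$.

**Lemma 1.** *(a) If frame $l$ is dropped, then $\Pi(d_{l-k},d_l]<k$ for $k=1,\dots,N$. (b) If frame $l$ is delivered and $l-k$ is the last dropped frame before it, then $\Pi(d_{l-k},d_l]\ge k$.*

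*Proof.* In (a), frame $l$ is present from $d_{l-N}$ to $d_l$. Each point in $(d_{l-k},d_l]$ therefore completes a frame that is ahead of $l$ and has a deadline later than $d_{l-k}$. There are at most $k-1$ such frames. In (b), frame $l-k$ is present until $d_{l-k}$, so the next $k$ frames are all completed in $(d_{l-k},d_l]$. ∎

Each period has $N$ queue *positions*, which we index cyclically. Let $\delta_i\ge0$ be the time between the generations at positions $i-1$ and $i$, so that $\sum_i\delta_i=\tau$. For $k\geq1$, set $D_i(k)=\delta_i+\dots+\delta_{i-k+1}$, and define

$$
\rho_i=\mathbb P\big(\Pi(0,D_i(k)]<k\ \text{ for }k=1,\dots,N\big).
$$

Equivalently, take independent Poisson variables $K_i$ with means $\mu\delta_i$. Then $\rho_i$ is the probability of

$$
\mathcal E_i=\{K_i+\dots+K_{i-k+1}<k\ \text{ for }k=1,\dots,N\}.
$$

We use the cycle lemma in the following form [10]. If $N$ nonnegative integers have sum $s$, then exactly $(N-s)^+$ of their $N$ cyclic shifts have their $k$-th partial sum below $k$ for all $k=1,\dots,N$.

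**Theorem 1.** *Consider FIFO with any $N\ge2$, $\lambda>0$, and offsets. The tail ratio $r_n$ is the average of $\rho_i$ over the positions in the batch of client $n$. If $q_n=1-r_n$ and $\sigma_n$ is the delivery probability of client $n$, then*

$$
\mathbb P(\Psi_n>(m+1)\tau)=\frac{(1-\sigma_n)q_n}{\sigma_n}\,r_n^{m-1}\quad(m\ge1),\qquad \mathbb E[F_n]=\frac{1-\sigma_n}{q_n}. \tag{3}
$$

*The tail ratios satisfy the conservation law*

$$
\sum_{n=1}^N r_n=Nr^*. \tag{4}
$$

*Over all offsets, $\max_n r_n$ has minimum $r^*$ and supremum $\mathbb P(K<N)$.*

*Proof.* Let frame $l$ belong to client $n$, and suppose that the previous frame of $n$ was dropped. We claim that $l$ is dropped if and only if the inequalities of Lemma 1(a) hold.

Necessity is part (a). Conversely, if $l$ is delivered, part (b) gives some $k$ with $\Pi(d_{l-k},d_l]\ge k$. The frame $l-k$ is no earlier than the previous frame of $n$, so $d_{l-k}\geq d_{l-N}$. If $k>N$, then $d_{l-k}=d_{l-N}$, and the inequality with index $N$ fails. Otherwise, the inequality with index $k$ fails. This proves the claim.

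The inequalities involve only the points of $\Pi$ during the life of frame $l$ and the position of $l$ in its batch. Both are independent of the earlier outcomes of client $n$. After any history ending in a drop, the next frame is thus dropped with probability equal to the batch average of $\rho_i$, which we denote by $r$.

In steady state, a delivery followed by a drop is as likely as a drop followed by a delivery, namely $(1-\sigma_n)(1-r)$. With (1), this gives the first formula in (3) and shows that $r_n=r$. The second formula follows from $\mathbb P(F_n\ge m)=(1-\sigma_n)r^{m-1}$.

By the cycle lemma, exactly $(N-\sum_iK_i)^+$ of the events $\mathcal E_i$ occur. Since $\sum_iK_i$ is distributed as $K$, taking expectations proves (4). Hence $\max_nr_n\ge r^*$, with equality under synchronization.

Finally, the condition for $k=N$ gives $\rho_i\le\mathbb P(K<N)$. The value $\rho_N$ approaches this bound when $\delta_2,\dots,\delta_N$ are positive and tend to zero. ∎

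Changing the offsets therefore only moves tail ratio from one client to another. The optimal offsets are exactly those that equalize the ratios, and we now determine them.

**Theorem 2.** *Consider FIFO with any $N\geq2$ and $\lambda>0$. Fix a partition of the clients into $B$ batches and a cyclic order of the batches. There is exactly one vector $\nu$ of positive inter-batch times, with sum $\tau$, for which $\max_nr_n=r^*$. If the batches have equal sizes, it is $\nu_b=\tau/B$.*

*Proof.* Assume $B\ge2$, and let $\nu_b$ be the gap preceding batch $b$. Let $R_b(\nu)$ be the average of $\rho_i$ over the positions of that batch. This is a continuous function on the closed simplex of gap vectors.

We first show that $\delta_i=0$ implies $\rho_i>\rho_{i-1}$. In this case $K_i=0$, so $\mathcal E_i$ says that $K_{i-1}+\dots+K_{i-k}\le k$ for all $k<N$. Thus $\mathcal E_{i-1}\subseteq\mathcal E_i$. Choose $1\le k<N$ with $\delta_{i-k}>0$. The outcome in which $K_{i-k}=k$ and all other counts vanish has positive probability and lies in $\mathcal E_i\setminus\mathcal E_{i-1}$.

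It follows that $\nu_b=0$ implies $R_b>R_{b-1}$. Every $\nu$ therefore belongs to one of the closed sets $C_b=\{\nu:R_b=\min_{b'}R_{b'}\}$ with $\nu_b>0$. The Knaster–Kuratowski–Mazurkiewicz lemma [19] states that closed subsets of a simplex with this covering property have a common point. At that point all $R_b$ are equal, so all gaps are positive, and (4) gives $R_b=r^*$.

For uniqueness, take distinct positive vectors $\nu$ and $\nu'$, with successive batch generation times $g_b$ and $g'_b$, $b\in\mathbb Z$. The sequence $g'_b-g_b$ is periodic and not constant. Choose $b$ such that it is maximal at $b$ but not at $b-1$. For the positions in batch $b$, every $D_i(k)$ is at least as large under $\nu'$ as under $\nu$, so no such $\rho_i$ increases.

Moreover, $\nu'_b>\nu_b$. For the first position of the batch, the decrease is strict, as shown by the outcome in which the only point of $\Pi$ in $(0,\tau]$ lies in $(\nu_b,\nu'_b)$. Hence $R_b(\nu')<R_b(\nu)$, and the two vectors cannot both be equalizing.

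For equal batch sizes, even spacing is equalizing by symmetry. ∎

### B. GPS Operation

Under GPS, an active client is served at rate at least $\mu/N$. Each frame is thus dropped with conditional probability at most $e^{-c}$, and (1)–(2) give, for all offsets,

$$
\mathbb P(\Psi_n>(m+1)\tau)\le e^{-cm},\qquad \bar\Delta_n\le\tau\left(\tfrac32+\tfrac1c\right). \tag{5}
$$

The exponent in (5) is not sharp, because it ignores the capacity released by clients that have finished. The next result accounts for that capacity.

**Theorem 3.** *Under GPS, for any $N\ge2$, $\lambda>0$, offsets, and client $n$,*

$$
1-\frac{\lambda}{N-1}\le r_n\le\mathbb P(K=N-1\mid K\ge N-1). \tag{6}
$$

The idea behind the upper bound is that, while client $n$ starves, the other clients must also lose frames. This limits the number of completions, which in turn controls the derivative of the starvation probability with respect to $\lambda$.

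Set $\tau=1$ and $M=N-1$. Give each client an independent Poisson clock of rate $\lambda$, whose rings carry independent uniform marks in $[0,1]$. A ring completes that client's frame if the client is active and the mark is at most $1/X$. Since this threshold decreases with $X$, induction over events gives two comparison properties:

- **(C1)** Let two systems share a set of clients and their clocks. Suppose that the second always has at least as many additional active clients as the first. If the active shared clients of the first form a subset of those of the second, they continue to do so.
- **(C2)** Adding rings can only shrink the active set.

Start at a generation time of client $n$, taken as time $0$, with all clients active. Let $\Omega_x$ be the event that $n$ has no delivery in $(0,x]$, and let $S(x)=\mathbb P(\Omega_x)$. The *reference system* is obtained by removing the clock of $n$, which then stays active forever. With $X(x)$ the number of active clients in that system, we have

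$$
S(x)=\mathbb E\big[e^{-V(0,x]}\big],\qquad V(I)=\lambda\int_I\frac{dx}{X(x)}.
$$

By (C1), the probability of no delivery to $n$ is increasing in the initial active set. A period without completions has probability $e^{-\lambda}$ and leaves all clients active. From any state at a generation time of $n$, the probability of $m$ consecutive drops therefore lies between $e^{-\lambda}S(m-1)$ and $S(m)$. Also, $S(m+m')\le S(m)S(m')$. By Fekete's lemma and (1), the tail ratio exists and equals $\lim_mS(m)^{1/m}$.

As long as $n$ is active, completions occur at rate $\lambda$ and go to a uniformly chosen active client. The probability of $\Omega_m$ together with exactly $k$ completions in $(0,m]$ is thus $e^{-\lambda m}s_k\lambda^k$, where $s_k\ge0$ does not depend on $\lambda$. Summing over the finitely many possible $k$ and differentiating,

$$
\lambda\frac{\partial}{\partial\lambda}\ln S(m)=\mathbb E[\text{number of completions in }(0,m]\mid\Omega_m]-\lambda m. \tag{7}
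$$

The same expansion shows that $\lambda m+\ln S(m)$ is convex in $\ln\lambda$. In the limit,

$$
\lambda+\ln r_n\ \text{ is convex in }\ln\lambda. \tag{8}
$$

A nonnegative function on the subsets of a finite set is *log-supermodular* if $f(A\cup A')f(A\cap A')\ge f(A)f(A')$. We use three known facts:

- Products and marginals of log-supermodular functions are log-supermodular [15], [16].
- Increasing functions have nonnegative covariance under a log-supermodular probability law (the FKG inequality [17]).
- Bounded decreasing functions of a Poisson process have nonnegative covariance (the Harris–FKG inequality [18, Thm. 20.4]).

**Lemma 2.** *Let $W=(w,w+1]\subseteq(0,m]$ be the life of a frame of a client $j\ne n$, and let $\mathcal D$ be the event that this frame is dropped. Then $\mathbb P(\mathcal D\mid\Omega_m)\ge S(w+1)/S(w)$.*

*Proof.* We first condition on starvation only up to $w+1$. Run the reference system over $W$ from the law of the state at $w$ given $\Omega_w$, and put $Y=e^{-V(W)}$. Then $\mathbb E[Y]=S(w+1)/S(w)$.

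If the clock of $j$ is also removed during $W$, we obtain an integral $\tilde V\le V(W)$ by (C2). Both $j$ and $n$ go unserved during $W$ with probability $\mathbb E[e^{-2\tilde V}]\ge\mathbb E[Y^2]$. Therefore,

$$
\mathbb P(\mathcal D\mid\Omega_{w+1})\ge\frac{\mathbb E[Y^2]}{\mathbb E[Y]}\ge\mathbb E[Y]=\frac{S(w+1)}{S(w)}. \tag{9}
$$

It remains to show that further starvation makes $\mathcal D$ more likely. Let $\pi_x(A)$ be the probability that $\Omega_x$ occurs and that $A$ is the set of active clients other than $n$ at time $x$. We claim that $f_x(A)=\pi_x(A)/(|A|+1)!$ is log-supermodular. This holds at time $0$, when $f_0$ is supported on a single set.

Over an interval of length $y$ without generations, the probability of moving from $A$ to $A'\subseteq A$ without serving $n$ is

$$
e^{-\lambda y}(\lambda y)^{|A|-|A'|}\frac{(|A'|+1)!}{(|A|+1)!}.
$$

Hence

$$
f_{x+y}(A')=e^{-\lambda y}\sum_{A}\mathbf 1\{A'\subseteq A\}(\lambda y)^{|A|-|A'|}f_x(A).
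$$

The summand is log-supermodular in the pair $(A,A')$, so the claim is preserved.

When a client $i\ne n$ generates a frame, the new function vanishes on sets not containing $i$. For $A\not\ni i$, its value at $A\cup\{i\}$ is

$$
f_{x-}(A\cup\{i\})+\frac{f_{x-}(A)}{|A|+2}.
$$

This is a marginal of the product of $f_{x-}$ and the weight $(|A|+2)^{z-1}$, where $z\in\{0,1\}$ indicates whether $i$ was active. The logarithm of the weight is $-(1-z)\ln(|A|+2)$. All its mixed second differences are nonnegative, because $\ln$ is increasing and concave. The weight is thus log-supermodular, and the claim is again preserved.

Since $(|A|+1)!$ is log-supermodular, so is $\pi_x$. Just before time $w+1$, the event $\mathcal D$ is the increasing event $\{j\in A\}$. The probability of no delivery to $n$ in $(w+1,m]$ is also increasing in $A$. The FKG inequality gives $\mathbb P(\mathcal D\mid\Omega_m)\ge\mathbb P(\mathcal D\mid\Omega_{w+1})$, and (9) completes the proof. ∎

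*Proof of Theorem 3.* For the upper bound, fix $m\ge2$ and put $u=S(m)^{1/(m-1)}$. Each client $j\ne n$ has at most $m+1$ frames present during $(0,m]$. Among them are $m-1$ consecutive frames whose lives lie inside that interval, the first starting at some $w\in[0,1)$. By Lemma 2 and the arithmetic–geometric mean inequality, the expected number of these that are dropped, given $\Omega_m$, is at least

$$
\sum_{l=0}^{m-2}\frac{S(w+l+1)}{S(w+l)}\ge(m-1)\left(\frac{S(w+m-1)}{S(w)}\right)^{1/(m-1)}\ge(m-1)u .
$$

Let $M_m=M(m+1)/(m-1)$. With primes denoting derivatives in $\lambda$, (7) yields

$$
\frac{\lambda u'}{u}\le M_m-Mu-\lambda,\qquad\text{that is,}\qquad\left(\frac{\lambda^{M_m}e^{-\lambda}}{u}\right)'\ge M\lambda^{M_m-1}e^{-\lambda}.
$$

We integrate from $\lambda=0$, where $u=1$, and let $m\to\infty$:

$$
\frac1{r_n}\ge M\lambda^{-M}e^{\lambda}\int_0^\lambda x^{M-1}e^{-x}\,dx=\frac{\mathbb P(K\ge M)}{\mathbb P(K=M)}.
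$$

For the lower bound, we may assume $\lambda<M$. Consider the system with client $n$ deleted, in steady state. It averages at most $\lambda$ completions per period, so some client $j$ has drop probability at least $1-\lambda/M$. Drive this system and the reference system by the same clocks. By (C1), its active set is contained in that of the reference system.

Let $W\subseteq(0,m]$ be the life of a frame of $j$. The drop probability of that frame in the deleted system is $\mathbb E[\exp(-\lambda\int_Wdx/X^\circ)]$, where $X^\circ$ is its active count when the clock of $j$ is removed during $W$. Apply (C1) on $W$ to the clients other than $j$ and $n$. The deleted system has one additional active client, namely $j$, and the reference system has at least one, namely $n$. Thus $X^\circ\le X$ on $W$, and

$$
\mathbb E\big[e^{-V(W)}\big]\ge1-\lambda/M.
$$

By (C2), each $e^{-V(W)}$ is a decreasing function of the clocks. Split $(0,m]$ into $m-1$ lives of $j$ and a remainder of total length one, on which $V\le\lambda$. The Harris–FKG inequality gives $S(m)\ge e^{-\lambda}(1-\lambda/M)^{m-1}$. Taking $m$-th roots finishes the proof. ∎

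Together with the convexity in (8), these bounds determine the decay rate asymptotically at every load. Let $I(c)=c-1-\ln c$.

**Theorem 4.** *There are absolute constants $C$ and $N_0$ such that, under GPS, for all $N\ge N_0$, $\lambda>0$, offsets, and clients $n$,*

$$
\left|\frac{\theta_n}{\theta^*}-1\right|\le\frac{C}{\sqrt{\ln N}}.
$$

*For fixed $c<1$, $\theta_n=\ln\frac1{1-c}+O(1/N)$. For fixed $c>1$, $\theta_n=NI(c)+O(\sqrt N)$.*

*Proof.* The synchronized system is a GPS system, so any estimate valid for all offsets also applies to $\theta^*$. The implied constants in (10) and (11) below are absolute.

First let $c\le1-N^{-1/2}$. We apply Jensen's inequality with the geometric weights $(1-c)c^i$:

$$
\frac{\mathbb P(K\ge M)}{\mathbb P(K=M)}=\sum_{i\ge0}\frac{\lambda^i}{N(N+1)\cdots(N+i-1)}\ge\sum_{i\ge0}c^ie^{-\frac{i(i-1)}{2N}}\ge\frac{1}{1-c}\,e^{-\frac{c^2}{N(1-c)^2}}.
$$

Also, $1-\lambda/M=(1-c)\big(1-\frac{c}{M(1-c)}\big)$. The two bounds in (6) therefore give

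$$
\theta_n=\ln\frac1{1-c}+O\!\left(\frac{c}{N(1-c)^2}\right). \tag{10}
$$

The relative error is $O(N^{-1/2})$ if $1-c\ge N^{-1/4}$, and $O(1/\ln N)$ otherwise.

Now put $\lambda_1=N-2\sqrt N$ and $\lambda_2=N-\sqrt N$, and let $\lambda\ge\lambda_2$. Define $J=\lambda-M-M\ln(\lambda/M)\geq0$. By the central limit theorem, $\mathbb P(K\ge M)$ is bounded away from zero in this range. Stirling's formula and (6) then give $\theta_n\ge J+\frac12\ln N-O(1)$.

By (8), $\theta_n-J$ is concave in $\ln\lambda$. By (10), it equals $\frac12\ln N+O(1)$ at both $\lambda_1$ and $\lambda_2$. Since $\ln(\lambda_2/\lambda_1)\ge N^{-1/2}$, extending the chord through these two points gives

$$
\theta_n-J\le\tfrac12\ln N+O\big(1+\sqrt N\ln(\lambda/\lambda_2)\big).
$$

For $\lambda\ge M$, we have $J\ge\frac M2\ln^2(\lambda/M)$. Thus $\sqrt N\ln(\lambda/\lambda_2)=O(1+\sqrt J)$ for all $\lambda\ge\lambda_2$, and

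$$
\theta_n=J+\tfrac12\ln N+O(1+\sqrt J). \tag{11}
$$

The relative error in (11) is $O(1/\sqrt{\ln N})$. The statements for fixed $c$ follow from (10) and (11). ∎

## V. Analysis: Random Offsets

We now consider clients that start their clocks without coordination. The offsets are drawn once, and all age metrics are computed conditionally on them. Under GPS, the bounds in (5) apply to every draw. Under FIFO, a client suffers when several others generate their frames just before it does.

**Theorem 5.** *Fix $c\in(0,1)$ and $p\in(0,1)$, and let $\lambda=cN$. Consider FIFO with independent offsets, uniform on $[0,\tau)$. Let $Z_N$ be any one of*

$$
\max_n\frac{\bar\Delta_n}{\tau},\qquad\max_n\frac{\Psi_{n,p}}{\tau},\qquad\max_n\frac1{\theta_n},
$$

*where $\Psi_{n,p}$ is the $p$-quantile of $\Psi_n$. With probability tending to one as $N\to\infty$,*

$$
\ln Z_N=\frac{\ln N}{\ln\ln N-\ln\ln\ln N+O(1)},
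$$

*where the implied constant depends only on $c$.*

Informally, for the delivery probability to fall to $e^{-L}$, the $k$-th preceding gap must shrink to roughly $e^{-L/k}$. The exponents $L/k$ add up to about $L\ln L$, and such a pattern appears among $N$ clients when $L\ln L\approx\ln N$. The proof makes both directions precise.

We measure time so that $\tau=N$ and $\mu=c$. The offsets are almost surely distinct, so each client has its own position. For the client under consideration, we abbreviate $D_i(k)$ to $D(k)$.

**Lemma 3.** *For each client $n$ and each integer $1\le L<N$,*

$$
\mathbb P(q_n\le e^{-L})\le\left(\frac{4e^2}{cL}\right)^{L}.
$$

*Proof.* Divide $(0,D(k)]$ into $k$ equal parts and require a point of $\Pi$ in each. By Theorem 1, $q_n\ge(1-e^{-cD(k)/k})^k$. We have $-\ln(1-y)\le2y$ for $0\le y\le1/e$, so $q_n\le e^{-L}$ implies

$$
D(k)\le b_k:=\frac{2k}{c}e^{-L/k},\qquad k=1,\dots,L.
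$$

Set $a_k=(k/L)e^{L/k}$. Then $a_kb_k=2k^2/(cL)$, and $0\le a_k-a_{k+1}\le a_kL/k^2$ for $k<L$. With $D(0)=0$, summation by parts gives

$$
\sum_{k=1}^La_k\big(D(k)-D(k-1)\big)\le\sum_{k<L}(a_k-a_{k+1})b_k+a_Lb_L\le\frac{4L}{c}.
$$

The $L$ gaps thus lie in a simplex of volume $(4L/c)^L/(L!\prod_ka_k)$. Since $\sum_{k\le L}1/k\ge\ln L$, we have $\prod_ka_k\ge L!\ge(L/e)^L$. The volume is therefore at most $(4e^2/(cL))^L$.

Finally, $D(1),\dots,D(L)$ are the first $L$ order statistics of $N-1$ independent uniform points in $[0,N]$. Their joint density is at most one, and the same holds for the gaps. ∎

*Proof of Theorem 5.* For a constant $\alpha>0$, let $L(\alpha)>1/\alpha$ solve $(\alpha L)^L=N$. Then

$$
\frac{\ln N}{L(\alpha)}=\ln\ln N-\ln\ln\ln N+\ln\alpha+o(1),
$$

and this remains true if $L(\alpha)$ is changed by a bounded amount. It is therefore enough to bound $Z_N$ above and below by constant multiples of $e^{L(\alpha)}$, for two suitable values of $\alpha$.

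*Upper bound.* Take $L_+=\lceil L(c/(4e^3))\rceil$. By Lemma 3 and a union bound, all clients have $q_n>e^{-L_+}$ with probability at least $1-e^{-L_+}$. The prefactor in (3) is a probability, so (2) and (3) give

$$
\frac{\bar\Delta_n}{\tau}\le\frac1{q_n}+\frac32,\qquad\frac{\Psi_{n,p}}{\tau}\le3+\frac1{q_n}\ln\frac1{1-p},\qquad\frac1{\theta_n}\le\frac1{q_n}.
$$

Hence $Z_N=O(e^{L_+})$.

*Lower bound.* Choose $\varepsilon>0$ such that $c_1=c(1+\varepsilon)^2<1$, and set

$$
\gamma=I(c_1),\qquad h=\lceil2/\gamma\rceil,\qquad \ell=\lfloor\ln^2N\rfloor,\qquad L=\lfloor L(16^he^2h)\rfloor.
$$

For large $N$, $hL<\ell$. Represent the gaps as $\delta_i=NG_i/\sum_jG_j$, where $G_1,\dots,G_N$ are independent unit exponentials, extended periodically.

With probability tending to one, the following two conditions hold:

- $N/\sum_jG_j\le1+\varepsilon$.
- Every run of $k\ge\ell$ consecutive $G_i$ has sum at most $(1+\varepsilon)k$.

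The first is the law of large numbers. For the second, apply the Chernoff bound and a union bound to runs with $\ell\le k<2\ell$, and split longer runs into these.

Take $\lfloor N/\ell\rfloor$ disjoint blocks of $\ell$ consecutive variables. Read a block backward as $G'_1,\dots,G'_\ell$, and call it *dense* if

$$
G'_k\le\tfrac18e^{-L/k}\quad(k\le hL),\qquad\sum_{i=hL+1}^kG'_i\le(1+\varepsilon)(k-hL)\quad(hL<k\le\ell).
$$

The second requirement has probability at least some $\eta>0$ depending only on $\varepsilon$, since a random walk with negative drift stays nonpositive forever with positive probability. We also have $\mathbb P(G'_k\le x)\ge x/2$ for $0\le x\le1$. A block is thus dense with probability at least

$$
\eta\,16^{-hL}e^{-L(1+\ln(hL))}=\eta\,(16^hehL)^{-L}\ge\frac{\eta\,e^L}{N}.
$$

The blocks are independent and $e^L/\ell\to\infty$, so a dense block exists with probability tending to one.

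Assume all these events, as well as the event used for the upper bound. Let $n$ be the client whose preceding gaps form a dense block, and put $P_k=\mathbb P(\Pi(0,D(k)]\ge k)$, with the offsets fixed.

For $k\le hL$, we have $cD(k)\le(k/8)e^{-L/k}$, so

$$
P_k\le\frac{(cD(k))^k}{k!}\le(e/8)^ke^{-L}.
$$

For every $k>hL$, we have $cD(k)\le c_1k$, and the Chernoff bound gives $P_k\le e^{-\gamma k}$. Consequently, for large $N$,

$$
\sum_{k\ge1}P_k\le\frac{e}{8-e}\,e^{-L}+\frac{e^{-2L}}{\gamma}\le e^{-L}.
$$

In steady state, every frame almost surely has some dropped frame before it. Lemma 1(b) and Theorem 1 then give

$$
q_n\le e^{-L},\qquad \sigma_n\le e^{-L},\qquad \sigma_n\le q_n+\sum_{k>N}e^{-\gamma k}.
$$

By (2) and (3), $\bar\Delta_n/\tau\ge e^L-1$. Also, $\theta_n\le2q_n\le 2e^{-L}$.

Since $q_n>e^{-L_+}\ge1/N$, the last bound on $\sigma_n$ shows that the prefactor in (3) tends to one. With $m=\lfloor pe^L/2\rfloor$, we get

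$$
\mathbb P(\Psi_n>(m+1)\tau)\ge(1-o(1))(1-mq_n)>1-p.
$$

Thus $\Psi_{n,p}/\tau\ge pe^L/2$. Each version of $Z_N$ is therefore at least a constant multiple of $e^L$. ∎

## VI. Results and Design Insights

Table I collects the worst-client decay rate for a fixed load. The FIFO entries for $c>1$ follow from (4), which gives $\theta^*-\ln N\le\min_n\theta_n\le\theta^*$. The entry for the worst offsets follows from Theorem 1 and the Poisson estimate $\mathbb P(K\ge N)=e^{-(1+o(1))NI(c)}$, valid for $c<1$.

**Table I.** The rate $\min_n\theta_n$ for fixed $c$, as $N\to\infty$.

| Policy and offsets | Load below one ($c>1$) | Load above one ($c<1$) |
|---|---|---|
| FIFO, best offsets | $\sim NI(c)$ | $\to\ln\frac1{1-c}$ |
| FIFO, random offsets (with high probability) | $\sim NI(c)$ | $N^{-(1+o(1))/\ln\ln N}$ |
| FIFO, worst offsets (infimum) | $\sim NI(c)$ | $e^{-(1+o(1))NI(c)}$ |
| GPS, any offsets | $\sim NI(c)$ | $\to\ln\frac1{1-c}$ |

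Below unit load, neither the policy nor the offsets affect this rate to first order. Above unit load, FIFO depends on coordination, whereas GPS asymptotically matches the best FIFO schedule without it. These are large-$N$ statements, and the growth in Theorem 5 is slow. For a small system, Theorems 1 and 3 should be used directly.

When the batches have different sizes, the optimal FIFO spacing can depend on the load. Take one single client and one pair, and let $(1-y)\tau$ be the gap preceding the single client. Its tail ratio is $e^{-\lambda}(1+\lambda y+\lambda^2y^2/2)$, while $r^*=e^{-\lambda}(1+2\lambda/3+\lambda^2/6)$. The optimum is therefore

$$
y=\frac{\sqrt{(1+\lambda)(1+\lambda/3)}-1}{\lambda},
$$

which tends to $2/3$ as $\lambda\to0$ and to $1/\sqrt3$ as $\lambda\to\infty$.

The conservation law does not extend to GPS. With three clients, we can prove that the advantage of evenly spaced FIFO in the extreme tail holds at every load.

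**Proposition 1.** *Under GPS with $N=3$ and any $\lambda>0$, we have $r_n>r^*$ whenever the two clients other than $n$ have distinct offsets.*

*Proof.* The other two clients divide the period into gaps of lengths $x/\mu$ and $y/\mu$, with $x+y=\lambda$. Just after one of them generates a frame, record whether the remaining one is active or inactive, in that order. Over the first gap, the transition probabilities with no service to $n$ are $e^{-x}T(x)$, where

$$
T(x)=\begin{pmatrix}1+x/3&x/3+x^2/6\\1&x/2\end{pmatrix}.
$$

Thus $e^\lambda r_n$ is the largest eigenvalue of $T(x)T(y)$. This matrix has determinant $d=xy/36>0$ and trace $z+d$, where $z=e^\lambda r^*>1$. Its characteristic polynomial at $z$ equals $d(1-z)<0$, so the largest eigenvalue exceeds $z$. ∎

## VII. Conclusion

We studied how clock offsets affect the worst client of a shared edge server with exponential processing times and frame replacement. Under FIFO, offsets redistribute a fixed total tail ratio. At a fixed load above one, random offsets leave some client with an age of $N^{(1+o(1))/\ln\ln N}$ periods. Under GPS, every client asymptotically obtains the synchronized decay rate, whatever the offsets and the load.

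We conjecture that $r_n\ge r^*$ holds under GPS for every $N$ and all offsets. Proposition 1 settles the case $N=3$, but for general $N$ we have proved only Theorems 3 and 4. Other directions for future work are the random-offset law when the load tends to one, and processing times that are not exponential.
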